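\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Dist}{\mathcal D}
\newcommand{\HS}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\hh}{\hat h}
\newcommand{\UV}{\mathsf V}
\newcommand{\DD}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bulk}{bulk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{leftmargin=2.2em}

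\begin{document}

\title[The Reach of Uniform Convergence]{The Reach of Uniform Convergence:\\ Surrogates, influence spectra, and how much to forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Negrea, Dziugaite and Roy proposed to repair failures of uniform convergence by replacing a learned predictor with a surrogate that mimics it and lies in a structural Glivenko--Cantelli class. We determine when this can be done. For every learning algorithm that is stable at the scale $n^{-1/2}$, and every data distribution, such a surrogate exists if and only if the matrix of influences of training examples on test losses has approximate rank $o(n)$. Necessity holds without stability. The proof rests on an Efron--Stein inequality in which conditioning on $o(n)$ bits deletes the top $o(n)$ singular values, even though the singular vectors move with the sample.
We also answer their question of how much data the conditioning must forget. Each forgotten bit halves the description length in Occam's bound, so the logarithm of the overparameterization ratio is the worst-case threshold. Finally, we show that minimum norm interpolation with bounded risk has such a surrogate only when its fit to the label noise is benign.
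\end{abstract}

\maketitle

\section{Introduction}

Nagarajan and Kolter \cite{NK} exhibited accurate interpolating classifiers that lie in no nonrandom class with uniformly small two-sided generalization error. Negrea, Dziugaite and Roy \cite{NDR} responded that uniform convergence can instead be applied to a \emph{surrogate} that mimics the learned predictor. They formalized uniform convergence for growing problems as the structural Glivenko--Cantelli (SGC) property, proposed conditioning as a general source of surrogates, and carried out the plan on two examples. Two questions remain. Which learning algorithms have such a surrogate? And, as they ask about one of their examples, how many bits of the training data must be forgotten?

Much of the later work concerns particular models or particular surrogates. Benign overfitting in linear regression has been recovered from uniform convergence over low-norm interpolators \cite{ZSS,KZSS}, and Gaussian perturbation is known not to rescue information-theoretic bounds for gradient descent \cite{HRT}. On the general side, compressible predictors generalize \cite{AGNZ}. Sefidgaran et al.\ \cite{SGRS} observe that surrogates are a form of lossy compression and derive rate-distortion bounds, and Bazinet et al.\ \cite{BZG} transfer certificates from a surrogate through its disagreement with the predictor. We know of no earlier criterion that decides, from the way an algorithm responds to its data, whether a surrogate exists.

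In this work we give one. Some fidelity must be required, since the law of the learned predictor is always a tautological surrogate. In Section~\ref{sec:faithful} we measure fidelity by the mean squared difference of losses at a test point, and call its best value over all SGC surrogates the \emph{unexplained variance}. In Section~\ref{sec:influence} we bound this quantity on both sides by the singular values of two influence matrices, with the largest $o(n)$ discarded. Both constants are sharp. For stable algorithms, the unexplained variance vanishes exactly when the lower bound does. The matrix in that bound is a version of the influence and datamodel matrices that are measured for deep networks \cite{FZ,IPELM}.

The main step is the upper bound, which strengthens the Efron--Stein inequality \cite{ES}. Its closest relative is gradient-based dimension reduction \cite{ZCPM}, which approximates a function of a Gaussian vector when its gradients lie near one \emph{fixed} subspace. Here the data are arbitrary, and the leading subspace may be different for every sample.

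In Section~\ref{sec:forget} we show that forgetting $k$ bits of the whole dataset can divide the capacity term of Occam's bound by $2^k$. Lastly, in Section~\ref{sec:interp}, we turn to interpolating predictors. We show that two standard examples of tempered overfitting \cite{MSAPBN} are beyond the reach of every faithful surrogate.

\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item Characterizing the stable learning algorithms that have a faithful SGC surrogate by the approximate rank of their influence matrix, with a lower bound valid for all algorithms (Theorem~\ref{thm:main}).
\item Showing that conditioning attains the best fidelity available to any SGC surrogate (Proposition~\ref{prop:complete}).
\item Determining the worst-case number of bits that conditioning must forget, for algorithms with a given description length (Theorem~\ref{thm:forget} and Proposition~\ref{prop:sharp}).
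\item Proving a converse, valid for all faithful surrogates, to the analysis of overparameterized linear regression in \cite{NDR} (Theorem~\ref{thm:reg}).
\end{enumerate}

\section{Preliminaries}

We consider a sequence of learning problems indexed by $p$, with sample size $n=n_p\to\infty$. Every object may depend on $p$, and unlabelled limits are as $p\to\infty$. Spaces are standard Borel, suprema are assumed measurable, and logarithms are natural.

The sample is $S=(Z_1,\dots,Z_n)\sim\Dist^n$. The loss $\ell(h,z)$, $h\in\HS$, takes values in $[0,1]$. For a distribution $Q$ on $\HS$, the \emph{loss profile} is $\ell_Q=\int\ell(h,\cdot)\,Q(dh)\in L^2(\Dist)$. Its mean under $\Dist$ is the risk $L_\Dist(Q)$, and its average over $S$ is the empirical risk $L_S(Q)$. A learning algorithm is a measurable map $\hh$ from samples to hypotheses or to distributions on $\HS$. A randomized algorithm fits this description once its seed is fixed or averaged out. We write
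\[
f(S)=\ell_{\hh(S)}
\]
for its loss profile. For a $\sigma$-field $\cF$, let $\PP^{\cF}[\hh]$ be the conditional distribution of the learned hypothesis given $\cF$. Its loss profile is $\EE[f(S)\mid\cF]$.

Hilbert space norms are written $\|\cdot\|$. An operator $\Phi$ from $\RR^n$ to a Hilbert space is viewed as a matrix with $n$ columns. Its singular values are $\sigma_1(\Phi)\ge\sigma_2(\Phi)\ge\cdots$, and $\|\Phi\|_q$ is their $\ell_q$ norm. Thus $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_2$ is the Frobenius norm.

\section{Faithful Surrogates}\label{sec:faithful}

A \emph{surrogate} is a random distribution $Q$ on $\HS$. It may be coupled to $S$ in any way and may depend on $\Dist$. Following \cite{NDR}, we call it \emph{SGC} if there are nonrandom classes $G$ with
\[
\PP(Q\in G)\to1
\qquad\text{and}\qquad
\EE\sup_{P\in G}|L_\Dist(P)-L_S(P)|\to0 .
\]

\begin{definition}
A surrogate is \emph{faithful} if $\EE\|f(S)-\ell_Q\|^2\to0$. The \emph{unexplained variance} of $\hh$ is
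\[
\UV=\inf_{Q\text{ SGC}}\ \limsup\ \EE\|f(S)-\ell_Q\|^2 .
\]
\end{definition}

For deterministic binary classifiers under the zero--one loss, $\|f(S)-\ell_Q\|^2$ is the probability of disagreement at a test point. The tautological surrogate $\PP[\hh]$ achieves the variance of $f$, which is half the expected disagreement between two independent runs. So $\UV$ is the part of the run-to-run variation that no uniformly convergent class can follow.

For a Hilbert-valued function $g$ of $S$ with $\limsup\EE\|g\|^2<\infty$, define the distortion at vanishing rate by
\[
\DD(g)=\lim_{\epsilon\downarrow0}\ \limsup\ \inf_{|\cC|\le e^{\epsilon n}}\EE\dist(g(S),\cC)^2 ,
\]
where $\cC$ ranges over nonrandom finite sets. Adding codebooks shows that $\sqrt{\DD}$ is a seminorm, and clearly $\DD(g)\le\limsup\EE\|g\|^2$.

\begin{proposition}[Conditioning is complete]\label{prop:complete}
For every learning algorithm, $\UV=\DD(f)$. The infimum defining $\UV$ is attained by $\PP^{\sigma(J)}[\hh]$, for a function $J$ of $\hh$ that takes $e^{o(n)}$ values. The infimum is unchanged if the SGC requirement is replaced by the mutual information bound $I(S;Q)=o(n)$.
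\end{proposition}

Appendix~\ref{apx:faithful} contains the proof, which adapts the classical entropy condition for uniform laws of large numbers \cite{VC}. The proposition reduces our question to the rate-distortion function of the algorithm. That is a global property of its output distribution, and the next section replaces it by a spectral one.

\section{Unexplained Variance and the Influence Spectrum}\label{sec:influence}

Let $S'=(Z_1',\dots,Z_n')$ be an independent copy of $S$, and let $S^{(i)}$ be $S$ with $Z_i$ replaced by $Z_i'$. Let $U$ be uniform on $\{\pm1\}^n$ and independent of both samples. As in \cite{SZ}, the sample $S_U$ has $i$th entry $Z_i$ if $U_i=1$ and $Z_i'$ otherwise.

\begin{definition}
The \emph{jackknife matrix} $\Delta f$ and the \emph{influence matrix} $Mf$ have columns
\begin{align*}
\Delta_if&=f(S)-f(S^{(i)}),\\
M_if&=\EE[f(S_U)\mid S,S',U_i=1]-\EE[f(S_U)\mid S,S',U_i=-1].
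\end{align*}
The \emph{bulk} of a sequence of random matrices with $n$ columns is
\[
\bulk(\Phi)=\lim_{\epsilon\downarrow0}\ \limsup\ \EE\sum_{j>\epsilon n}\sigma_j(\Phi)^2 .
\]
\end{definition}

The entry $(M_if)(z)$ is the average effect, on the loss at $z$, of training on $Z_i$ in place of $Z_i'$. It is the subsampled influence of Feldman and Zhang \cite{FZ}, with replacement of an example in place of its removal. Up to a factor of two it is also a coefficient of the least squares linear datamodel \cite{IPELM} for $U\mapsto f(S_U)(z)$. The condition $\bulk(\Phi)=0$ says that $\Phi$ has approximate rank $o(n)$.

\begin{definition}
A function $f$ of $S$ with values in the unit ball of a Hilbert space is \emph{stable} if
\[
\lim_{b\to\infty}\ \limsup\ \sum_{i=1}^n\EE\big(\|\Delta_if\|-b/\sqrt n\big)_+^2=0 .
\]
It is \emph{nearly stable} if for every $\delta>0$ there is a stable $f'$ with $\limsup\EE\|f-f'\|^2\le\delta$.
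\end{definition}

Stability holds whenever $\max_i\EE\|\Delta_if\|^4=O(n^{-2})$. This is much weaker than uniform stability of order $n^{-1/2}$. It only involves fresh test points, so it allows interpolation of noisy labels. The scale $n^{-1/2}$ is the critical one, because at smaller scales the Efron--Stein inequality forces independent runs to agree. Near stability accommodates discontinuous losses. If a classifier thresholds a stable score $s_S(x)\in[-1,1]$ and $\lim_{\delta\downarrow0}\limsup\PP(|s_S(x)|\le\delta)=0$, then ramp losses show that its zero--one loss profile is nearly stable.

\begin{theorem}[The influence spectrum decides whether a surrogate exists]\label{thm:main}
Let $f$ be the loss profile of a learning algorithm.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With no further assumption, $\UV\ge\frac12\bulk(Mf)$.
\item If $f$ is stable, then $\UV\le\frac12\bulk(\Delta f)$.
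\item If $f$ is nearly stable, then the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the algorithm has a faithful SGC surrogate;
\item it has a faithful SGC surrogate obtained by conditioning;
\item $\bulk(Mf)=0$;
\item $\EE\|Mf\|_1=o(\sqrt n)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix~\ref{apx:influence} contains the proof. The ordinary variance satisfies
\[
\tfrac12\EE\|Mf\|_2^2\le\EE\|f-\EE f\|^2\le\tfrac12\EE\|\Delta f\|_2^2 ,
\]
where the right side is the Efron--Stein inequality. Parts (a) and (b) say that the unexplained variance satisfies the same two bounds once the top $o(n)$ singular values are deleted.

To prove (b), we observe $f$ through a Gaussian channel and bound the information in the observation one small block of examples at a time. After mild smoothing, $f$ is almost additive on a block when the other examples are held fixed. Its leading directions are then fixed too, and cost little information. Since the bound is conditional on the other examples, no single subspace has to work for all samples.

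\begin{remark}[The constants are sharp]
If $f$ is a sum of functions of single examples, then $Mf=\Delta f$, and (a) and (b) together give an identity. For instance, let $(x,y)$ be uniform on $[n]\times\{0,1\}$ and predict $Y_i$ at $x=i$. Then $f$ is stable, both bulks equal $1/2$, and $\UV=1/4$.
\end{remark}

\begin{remark}[Some stability is needed]
Let $z$ be uniform on $\mathbb F_2^n$ and let $\ell(h,z)=\ip hz\bmod2$. The learners $\hh=Z_1$ and $\hh=Z_1+\dots+Z_n$ are each uniform on $2^n$ profiles at mutual distance $2^{-1/2}$, so $\UV>0$. For the first, $Mf$ has rank at most one. For the second, $\EE\|Mf\|_2^2\le4n2^{-n}$ by \eqref{eq:energy} below.
\end{remark}

\begin{remark}[Scope]
Like the SGC property, Theorem~\ref{thm:main} is asymptotic and says nothing about rates. Its content lies in the regime where independent runs keep disagreeing, since otherwise the tautological surrogate is already faithful. The lower bound concerns two-sided convergence over nonrandom classes. It does not limit arguments over sample-dependent sets of interpolators, such as \cite{ZSS,KZSS}.
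\end{remark}

\section{How Many Bits Must Conditioning Forget?}\label{sec:forget}

The statistic $J$ in Proposition~\ref{prop:complete} may discard almost all of the sample. We now show that very little has to be discarded. Say that $\cF$ \emph{forgets at most $\log_2m$ bits} if the conditional distribution of $S$ given $\cF$ is almost surely supported on at most $m$ datasets. As in \cite{NDR}, $\cF$ may live on an extension of the probability space. Write $\kl$ for the relative entropy between Bernoulli distributions.

\begin{theorem}[Each forgotten bit halves the capacity]\label{thm:forget}
Suppose that $\hh$ takes at most $e^{\kappa}$ values in $\HS$. Let $J$ be a function of $\hh$ with at most $e^{\kappa_0}$ values. For every integer $m\ge1$, there are a $\sigma$-field $\cF\supseteq\sigma(J)$ that forgets at most $\log_2m$ bits and a nonrandom class $G$ that contains $\PP^{\cF}[\hh]$ almost surely, such that
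\[
\EE\sup_{P\in G}\kl\big(L_S(P)\,\|\,L_\Dist(P)\big)\le\frac{\kappa_0+\kappa/m+\log(n+1)+1}{n}.
\]
\end{theorem}

Enlarging $\sigma(J)$ to $\cF$ can only improve fidelity. Taking $J$ from Proposition~\ref{prop:complete} and applying Pinsker's inequality gives the following.

\begin{corollary}[Optimal fidelity with little forgetting]
If $\hh$ takes at most $e^\kappa$ values in $\HS$ and $nm/\kappa\to\infty$, then $\UV$ is attained by conditioning on a $\sigma$-field that forgets at most $\log_2m$ bits.
\end{corollary}

So for $\kappa\ge n$ it suffices to forget $\log_2(\kappa/n)+\omega(1)$ bits in total. For a network with $10^8$ sixteen-bit weights trained on $10^6$ examples, with $J$ constant, forgetting twenty bits gives an expected uniform gap below $0.024$. This is an existence statement, since $\cF$ depends on $\Dist$ and on the algorithm. The threshold cannot be lowered.

\begin{proposition}[The threshold is sharp]\label{prop:sharp}
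Let $\HS=[K]$ and $\kappa=\log K$. Suppose that the losses $\ell(h,Z_1)$, $h\in[K]$, are independent Bernoulli variables with mean $\pi\in(0,\frac12]$, and that $\hh$ is uniformly distributed. If $\cF$ forgets at most $\log_2m$ bits and $nm\log(1/\pi)\le\kappa/2$, then all classes with $\PP(\PP^{\cF}[\hh]\in G)\to1$ satisfy
\[
\EE\sup_{P\in G}|L_\Dist(P)-L_S(P)|\ge1-\pi-o(1).
\]
\end{proposition}

One such learner is empirical risk minimization, with ties broken uniformly using an auxiliary coordinate of the data. Both results are proved in Appendix~\ref{apx:forget}.

\begin{remark}[The hypercube classifier]
The classifier of \cite[Section~7]{NDR} is determined by its error set, which contains at most $n$ of $4^d$ equally likely points. With $\pi=n4^{-d}\to0$, its risk is at most $\pi$ and $\kappa\le n\log(e/\pi)$. Since $\kl(x\|y)\ge x\log(1/y)-\log2$, Theorem~\ref{thm:forget} gives a uniform gap of at most $1/m+o(1)$. Any diverging total number of bits therefore suffices. The analysis in \cite{NDR} forgets more than $\log_2n$ bits of each example.
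\end{remark}

\section{Interpolating Predictors}\label{sec:interp}

\subsection{Memorization that reaches test points}
Let $B_1,\dots,B_n$ be disjoint sets of test points, which may depend on $(S,S')$. The functions $\one_{B_i}M_if$ are orthogonal, so duality gives $\|Mf\|_1\ge\sum_i\|\one_{B_i}M_if\|$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:bulk}(b), every learning algorithm satisfies
\begin{equation}\label{eq:memo}
\UV\ge\frac12\limsup\Big(\frac1{\sqrt n}\sum_{i=1}^n\EE\|\one_{B_i}M_if\|\Big)^2 .
\end{equation}
Thus no faithful SGC surrogate exists if a constant fraction of the examples each have constant influence on their own region of mass $\Omega(1/n)$. This is the kind of memorization studied in Feldman's long-tail model \cite{Fel}.

As an example, take the nearest neighbour classifier with $x$ uniform on a circle and $\PP(y=1\mid x)\in[\nu,1-\nu]$. Let $B_i$ be the Voronoi cell of $X_i$ among all $2n$ points. On this cell $|M_if|=|Y_i-q_i(x)|$, where $q_i(x)\in[0,1]$ does not depend on $Y_i$. Hence $\EE\|\one_{B_i}M_if\|\ge\nu\,\EE\Dist(B_i)^{1/2}\ge c\nu/\sqrt n$ for an absolute $c>0$. By \eqref{eq:memo}, $\UV\ge c^2\nu^2/2$.

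\subsection{Overparameterized linear regression}
Let $X\in\RR^{n\times d}$, $d>n$, have independent $N(0,\Sigma)$ rows, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $Y=X\beta+\xi$, with independent noise $\xi\sim N(0,\sigma^2I_n)$ and $\sigma>0$ fixed. The minimum norm interpolator is $\hat\beta=X^\top(XX^\top)^{-1}Y$. Its excess squared risk is $\|v\|^2$, where $v=\Sigma^{1/2}(\hat\beta-\beta)$. To keep losses bounded, we define surrogates using the squared error clipped at $1$.

Following Bartlett et al.\ \cite{BLLT}, and with their constant $b_0$, put
\[
\tau_k=\sum_{j>k}\lambda_j,\qquad r_k=\frac{\tau_k}{\lambda_{k+1}},\qquad R_k=\frac{\tau_k^2}{\sum_{j>k}\lambda_j^2},\qquad k^*=\min\{k:r_k\ge b_0n\},
\]
where $\min\emptyset=\infty$. The covariances are \emph{benign} if $r_0=o(n)$ and
\begin{equation}\label{eq:benign}
k^*/n\to0\qquad\text{and}\qquad n/R_{k^*}\to0 .
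\end{equation}

\begin{theorem}[Only benign overfitting has a surrogate]\label{thm:reg}
Suppose that $\|v\|$ is bounded in probability. If $\hat\beta$ has a faithful SGC surrogate, then \eqref{eq:benign} holds. If also $r_0=o(n)$ and $\|\beta\|^2\lambda_1=O(1)$, then such a surrogate exists if and only if the covariances are benign.
\end{theorem}

Appendix~\ref{apx:reg} contains the proof. The sufficiency of benign covariances comes from \cite{BLLT,NDR}. The necessity applies to every surrogate, linear or not.

\appendix

\section{Proofs for Faithful Surrogates}\label{apx:faithful}

We use a one-shot form of Shannon's random coding argument.

\begin{lemma}[From information to a codebook]\label{lem:code}
Let $g$ and $\theta$ be random vectors in the unit ball of a Hilbert space. For every integer $K\ge2$, some set $\cC$ of at most $K$ points satisfies
\[
\EE\dist(g,\cC)^2\le\EE\|g-\theta\|^2+\frac{8(I(g;\theta)+\log2)}{\log K}+4e^{-\sqrt K}.
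\]
\end{lemma}

\begin{proof}
Let $\varphi(x,y)=\PP(\|x-\theta\|\le\|x-y\|)$ and $a=K^{-1/2}$. Under the product of the laws of $g$ and $\theta$, the event $\{\varphi\le a\}$ has probability at most $a$. By data processing, its probability under the joint law is at most $(I(g;\theta)+\log2)/\log(1/a)$.

Let $\cC$ consist of $K$ fresh independent copies of $\theta$. Given $(g,\theta)$ with $\varphi(g,\theta)>a$, we have $\dist(g,\cC)\le\|g-\theta\|$ except with probability $(1-a)^K\le e^{-\sqrt K}$. All squared distances are at most $4$, so the bound holds on average over $\cC$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
By a diagonal argument, there are codebooks of size $e^{o(n)}$ with $\limsup\EE\dist(f,\cC)^2\le\DD(f)$. Let $J$ index the codeword nearest to $f(S)$. The surrogate $\PP^{\sigma(J)}[\hh]$ has profile $\EE[f\mid J]$, which is at least as close to $f$ in mean square as that codeword. It takes $e^{o(n)}$ values, so it is SGC by Hoeffding's inequality and a union bound. Its mutual information with $S$ is $o(n)$. Conversely, Lemma~\ref{lem:code} shows that $I(S;Q)=o(n)$ implies $\DD(f)\le\limsup\EE\|f-\ell_Q\|^2$.

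It remains to prove this last inequality when $Q$ is SGC with classes $G$. We claim that, for fixed $\delta>0$, every $\delta$-separated set of profiles from $G$ has size $e^{o(n)}$. Otherwise, along a subsequence, there are such sets $\mathcal A$ of size $\lceil e^{cn}\rceil$, for some $0<c<\delta^4/4$. By Hoeffding's inequality, a given pair in $\mathcal A$ has squared empirical distance below $\delta^2/2$ with probability at most $e^{-n\delta^4/2}$. So with probability tending to one, no pair does. Sudakov's minoration then gives, for independent standard Gaussians $\gamma_i$,
\[
\liminf\ \EE\max_{\phi\in\mathcal A}\frac1n\sum_i\gamma_i\phi(Z_i)>0 .
\]
Now truncate the $\gamma_i$ at a level $t$. By the contraction principle and desymmetrization, the same expectation is at most
\[
t\Big(2\,\EE\sup_{P\in G}|L_\Dist(P)-L_S(P)|+n^{-1/2}\Big)+\EE|\gamma_1|\one\{|\gamma_1|>t\}.
\]
Letting $p\to\infty$ and then $t\to\infty$ gives a contradiction, which proves the claim.

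A maximal $\delta$-separated set is therefore a codebook of size $e^{o(n)}$. It comes within $\delta$ of $\ell_Q$ whenever $Q\in G$. Hence $\DD(f)^{1/2}\le\limsup(\EE\|f-\ell_Q\|^2)^{1/2}+\delta$ for every $\delta>0$.
\end{proof}

\section{Proofs for the Influence Spectrum}\label{apx:influence}

By Proposition~\ref{prop:complete} we may work with $\DD(f)$ in place of $\UV$. In this appendix, $f$ is any function of $S$ with values in the unit ball of a separable Hilbert space. The constant $C_\rho$ depends only on $\rho$ and may change from line to line.

\subsection{Properties of the bulk}

\begin{lemma}\label{lem:bulk}
For sequences of random matrices with $n$ columns and $\limsup\EE\|\Phi\|_2^2<\infty$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The map $\sqrt{\bulk}$ is a seminorm, and $\bulk(\Phi)\le\limsup\EE\|\Phi\|_2^2$. Multiplying by a random orthogonal projection does not increase the bulk.
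\item We have $\bulk(\Phi)\ge\limsup(\EE\|\Phi\|_1)^2/n$. If $\EE\|\Phi\|_1^2=o(n)$, then $\bulk(\Phi)=0$.
\item For any $\sigma$-fields $\mathcal G$, $\bulk(\EE[\Phi\mid\mathcal G])\le\bulk(\Phi)$.
\item If $\EE\|\Psi\|_4^4=O(1/n)$ and $\ip\Phi\Psi=\|\Psi\|_2^2$, then $\limsup\EE\|\Psi\|_2^2\le\bulk(\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_\epsilon$ be a best approximation of $\Phi$ with rank at most $\epsilon n$. Then $\|\Phi-\Phi_\epsilon\|_2^2=\sum_{j>\epsilon n}\sigma_j(\Phi)^2$, and $\limsup\EE\|\Phi-\Phi_\epsilon\|_2^2\le\bulk(\Phi)$ for every $\epsilon$. Part (a) holds because rank is subadditive and projections do not increase singular values. Part (b) follows from
\[
\|\Phi\|_1\le\sqrt{\epsilon n}\,\|\Phi\|_2+\sqrt n\,\|\Phi-\Phi_\epsilon\|_2
\qquad\text{and}\qquad
\|\Phi-\Phi_\epsilon\|_2^2\le\frac{\|\Phi\|_1^2}{\epsilon n}.
\]

For (c), Jensen's inequality gives $\EE\|\EE[\Phi_{\epsilon^2}\mid\mathcal G]\|_1^2\le\epsilon^2n\,\EE\|\Phi\|_2^2$. By the last display, $\EE[\Phi_{\epsilon^2}\mid\mathcal G]$ is within mean squared distance $O(\epsilon)$ of a matrix of rank at most $\epsilon n$. The remainder $\EE[\Phi-\Phi_{\epsilon^2}\mid\mathcal G]$ has mean squared norm at most $\bulk(\Phi)+o(1)$. Let $\epsilon\downarrow0$.

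For (d), H\"older's inequality gives $|\ip{\Phi_\epsilon}\Psi|\le\|\Phi_\epsilon\|_{4/3}\|\Psi\|_4\le(\epsilon n)^{1/4}\|\Phi\|_2\|\Psi\|_4$. Hence
\[
\EE\|\Psi\|_2^2\le O(\epsilon^{1/4})+\big(\EE\|\Phi-\Phi_\epsilon\|_2^2\big)^{1/2}\big(\EE\|\Psi\|_2^2\big)^{1/2}.
\]
Take the upper limit and let $\epsilon\downarrow0$.
\end{proof}

\subsection{The lower bound}

We use the Hoeffding decomposition $g=\sum_{I\subseteq[n]}g_I$. Here $g_I$ depends only on $(Z_i)_{i\in I}$ and has mean zero in each of these variables. Note that $M_ig=2\EE[U_ig(S_U)\mid S,S']$ is twice a first-order Fourier coefficient, as in the analysis of datamodels in \cite{SGBA}. Therefore
\[
M_ig=2\sum_{I\ni i}2^{-|I|}\sum_{u\in\{\pm1\}^I}u_i\,g_I(S_u).
\]
The terms for distinct pairs $(I,u)$ are orthogonal. This gives the first of the identities
\begin{equation}\label{eq:energy}
\EE\|Mg\|_2^2=4\sum_I|I|2^{-|I|}\EE\|g_I\|^2,
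\qquad
\EE\|\Delta g\|_2^2=2\sum_I|I|\,\EE\|g_I\|^2 ,
\end{equation}
and the second follows in the same way. In particular $\EE\|Mg\|_2^2\le2\EE\|g\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\theta(S)=\EE[f\mid J]$, with $J$ from Proposition~\ref{prop:complete}. Its range $\cC$ lies in the unit ball and has size $e^{o(n)}$. Let $O$ range over matrices of operator norm at most one. For fixed $(S,S')$, duality and the sub-Gaussian maximal inequality give
\[
\|M\theta\|_1=\sup_O2\,\EE_U\ip{\theta(S_U)}{OU}\le\sup_O2\,\EE_U\max_{c\in\cC}\ip{O^*c}U\le2\sqrt{2\log|\cC|}.
\]
So $\bulk(M\theta)=0$ by Lemma~\ref{lem:bulk}(b). Hence
\[
\bulk(Mf)\le\limsup\EE\|M(f-\theta)\|_2^2\le2\limsup\EE\|f-\theta\|^2=2\UV .\qedhere
\]
\end{proof}

\subsection{Smoothing and linearizing on blocks}

For $0<\rho<1$, let $\tilde S$ keep each entry of $S$ independently with probability $\rho$, and otherwise replace it with a fresh draw. Put
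\[
T_\rho g(S)=\EE[g(\tilde S)\mid S]=\sum_I\rho^{|I|}g_I(S).
\]
By \eqref{eq:energy},
\begin{equation}\label{eq:smooth}
\EE\|\Delta T_\rho g\|_2^2\le C_\rho\EE\|g\|^2 .
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\bulk(MT_\rho f)\le\bulk(Mf)$.
\item If $f$ is stable, then $\limsup\EE\|\Delta f\|_2^2<\infty$ and $\bulk(\Delta T_\rho f)\le\bulk(\Delta f)$.
\item If $f$ is nearly stable, then $T_\rho f$ is stable and $\lim_{K\to\infty}\limsup\sum_{|I|>K}\EE\|f_I\|^2=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep each pair $(Z_i,Z_i')$ with probability $\rho$, and otherwise replace it with a fresh pair. Then $MT_\rho f$ is the conditional expectation, given $(S,S')$, of $Mf$ evaluated on the new pairs. Lemma~\ref{lem:bulk}(c) gives (a).

The first claim of (b) follows from $x^2\le2b^2/n+2(x-b/\sqrt n)_+^2$ for $x\ge0$. Let $\Pi$ project $\RR^n$ onto the coordinates that $\tilde S$ keeps. Then
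\[
\Delta T_\rho f=\EE\big[(\Delta f)(\tilde S,S')\,\Pi\bigm|S,S'\big],
\]
and $(\tilde S,S')$ has the law of $(S,S')$. Lemma~\ref{lem:bulk}(a,c) completes the proof of (b).

The same identity and Jensen's inequality show that $T_\rho f$ is stable when $f$ is. In that case \eqref{eq:energy} bounds the tail sum in (c) by $\EE\|\Delta f\|_2^2/(2K)$. Both conclusions pass to nearly stable $f$ by the triangle inequality, using \eqref{eq:smooth} on $f-f'$ for the first.
\end{proof}

Fix $\rho$ and an integer $L\ge2$, and put $g=T_\rho f$. We choose a partition $A_1,\dots,A_L$ of $[n]$, with empty blocks allowed, such that
\begin{equation}\label{eq:eta}
\eta:=\sum_{l=1}^L\sum_I|I\cap A_l|\,(|I\cap A_l|-1)\,\rho^{2|I\setminus A_l|}\,\EE\|f_I\|^2\le\frac{C_\rho}L .
\end{equation}
To see that one exists, assign the indices to blocks independently and uniformly. If $|I|=k\ge2$, the expected total coefficient of $\EE\|f_I\|^2$ is at most $L^{-1}k(k-1)\big(\frac{1+\rho^2}2\big)^{k-2}\le C_\rho/L$.

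Write $S_{-l}$ for the examples outside $A_l$, and $\Pi_l$ for the projection of $\RR^n$ onto the coordinates in $A_l$. For $i\in A_l$ define
\[
a_i=\sum_{I:\,I\cap A_l=\{i\}}g_I,\qquad e_l=\sum_{I:\,|I\cap A_l|\ge2}g_I,
\qquad\text{so that}\quad
g=\EE[g\mid S_{-l}]+\sum_{i\in A_l}a_i+e_l .
\]
Given $S_{-l}$, the vectors $a_i$, $i\in A_l$, are independent and centered. Also $\EE[e_l\mid S_{-l},Z_i]=0$ for each $i\in A_l$. Let $\Phi$ be the matrix with columns
\[
\Phi_i=\Delta_ia_i=\EE[\Delta_ig\mid S_{-l},Z_i,Z_i'],\qquad i\in A_l .
\]
Since $\Delta_ig-\Phi_i=\Delta_ie_l$, orthogonality and \eqref{eq:eta} give
\begin{equation}\label{eq:block}
\sum_l\EE\|e_l\|^2\le\eta
\qquad\text{and}\qquad
\EE\|\Delta g-\Phi\|_2^2\le2\eta .
\end{equation}

\subsection{The upper bound}

\begin{lemma}[Efron--Stein without the top singular values]\label{lem:key}
If $g=T_\rho f$ is stable, then $\DD(g)\le\frac12\bulk(\Delta g)$.
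\end{lemma}

\begin{proof}
Compose $f$ with a finite-rank projection that changes it by $o(1)$ in mean square. This preserves $\DD(g)$ and stability, and does not increase the bulk. So we may assume that the Hilbert space is finite dimensional for each $p$.

Fix $L$ and $\epsilon\in(0,1)$, and use the partition above. Define
\[
\Gamma_l=\sum_{i\in A_l}\EE[a_i\otimes a_i\mid S_{-l}].
\]
By \eqref{eq:smooth}, $\sum_l\EE\tr\Gamma_l=\frac12\EE\|\Phi\|_2^2\le C_\rho$. Let $P_l$ project onto the eigenspaces of $\Gamma_l$ with eigenvalue at most $1/(\epsilon^2n)$. This projection is a function of $S_{-l}$. Put
\[
t=\sum_l\EE\tr(P_l\Gamma_l).
\]

\emph{Step 1: the small eigenvalues belong to the bulk.}
Fix $b>0$, and let $\Psi$ have columns $\Psi_i=P_l\Phi_i\one\{\|\Phi_i\|\le2b/\sqrt n\}$ for $i\in A_l$. Then $\ip\Phi\Psi=\|\Psi\|_2^2$. Given $S_{-l}$, the columns in block $l$ are independent, and their second moment operators sum to at most $2P_l\Gamma_l$. Separating the terms $i=j$ from the others,
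\[
\EE\|\Psi\Pi_l\|_4^4=\sum_{i,j\in A_l}\EE\ip{\Psi_i}{\Psi_j}^2
\le\frac{16b^4}n+4\,\EE\tr\big((P_l\Gamma_l)^2\big)
\le\frac{16b^4+4C_\rho\epsilon^{-2}}n .
\]
As $L$ is fixed, $\EE\|\Psi\|_4^4=O(1/n)$. Lemma~\ref{lem:bulk}(d) now gives $\limsup\EE\|\Psi\|_2^2\le\bulk(\Phi)$.

On the other hand, $x^2\one\{x>2c\}\le4(x-c)_+^2$ for $c>0$. With Jensen's inequality this gives
\[
\EE\|\Psi\|_2^2\ge2t-4\sum_i\EE\big(\|\Delta_ig\|-b/\sqrt n\big)_+^2 .
\]
Letting $b\to\infty$ and using stability, we obtain
\begin{equation}\label{eq:t}
\limsup t\le\tfrac12\bulk(\Phi).
\end{equation}

\emph{Step 2: the large eigenvalues carry little information.}
Let $W_s=\sqrt s\,g(S)+N$, where $N$ is an independent standard Gaussian vector. Take $s=\epsilon n$. The chain rule and the independence of the blocks give
\[
I(S;W_s)\le\sum_lI\big((Z_i)_{i\in A_l};W_s\bigm|S_{-l}\big).
\]
The covariance of $g$ given $S_{-l}$ is $\Gamma_l+E_l$, where $E_l=\EE[e_l\otimes e_l\mid S_{-l}]$. Gaussian vectors maximize entropy for a given covariance, and $\log\det$ is concave. Hence, by \eqref{eq:block},
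\[
2I(S;W_s)\le\sum_l\EE\log\det(\mathrm{Id}+s\Gamma_l+sE_l)\le\sum_l\EE\log\det(\mathrm{Id}+s\Gamma_l)+s\eta .
\]
For an eigenvalue $x\le1/(\epsilon^2n)$ of $\Gamma_l$, we use $\log(1+sx)\le sx$. A larger eigenvalue has $sx>1/\epsilon$, so that $\log(1+sx)\le\sqrt{sx}\le\sqrt\epsilon\,sx$. Therefore
\begin{equation}\label{eq:info}
\frac2sI(S;W_s)\le t+\eta+C_\rho\sqrt\epsilon .
\end{equation}

\emph{Step 3: decoding and quantizing.}
The error $\mathrm{mmse}(s)=\EE\|g-\EE[g\mid W_s]\|^2$ is nonincreasing in $s$ and at most $1$. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $I(S;W_s)=\frac12\int_0^s\mathrm{mmse}(s')\,ds'$. So $\theta=\EE[g\mid W_s]$ satisfies
\[
\EE\|g-\theta\|^2\le\frac2sI(S;W_s)
\qquad\text{and}\qquad
I(g;\theta)\le\frac{\epsilon n}2 .
\]
Apply Lemma~\ref{lem:code} with $K=\lfloor e^{\sqrt\epsilon\,n}\rfloor$. By \eqref{eq:eta}, \eqref{eq:t} and \eqref{eq:info}, some codebooks of at most this size satisfy
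\[
\limsup\EE\dist(g,\cC)^2\le\tfrac12\bulk(\Phi)+C_\rho/L+(C_\rho+4)\sqrt\epsilon .
\]
The matrix $\Phi$ does not depend on $\epsilon$, so $\DD(g)\le\frac12\bulk(\Phi)+C_\rho/L$. By \eqref{eq:block}, $\bulk(\Phi)^{1/2}\le\bulk(\Delta g)^{1/2}+(2C_\rho/L)^{1/2}$. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemmas~\ref{lem:smooth} and~\ref{lem:key} give $\DD(T_\rho f)\le\frac12\bulk(\Delta f)$ for every $\rho<1$. Since $(1-\rho^k)^2\le k(1-\rho)$, identity \eqref{eq:energy} gives $\EE\|f-T_\rho f\|^2\le\frac12(1-\rho)\EE\|\Delta f\|_2^2$. Let $\rho\uparrow1$ and use the triangle inequality for $\sqrt\DD$.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Proposition~\ref{prop:complete}, (i) and (ii) are both equivalent to $\DD(f)=0$. Bessel's inequality in $U$ gives $\|Mf\|_2\le2$, and hence $\|Mf\|_1\le2\sqrt n$. So (iii) and (iv) are equivalent by Lemma~\ref{lem:bulk}(b). Part (a) shows that (i) implies (iii). It remains to prove that a nearly stable $f$ with $\bulk(Mf)=0$ has $\DD(f)=0$.

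Let $T=T_{1/2}$ and $g=Tf$, and use the block decomposition with $\rho=1/2$. Averaging $f(S_U)$ over the entries of $U$ and $S'$ outside $A_l$ applies $T$ to those coordinates only. The result is the function
\[
\sum_I2^{-|I\setminus A_l|}f_I=\EE[g\mid S_{-l}]+2\sum_{i\in A_l}a_i+e_l',
\qquad
e_l'=\sum_{I:\,|I\cap A_l|\ge2}2^{-|I\setminus A_l|}f_I ,
\]
evaluated at the sample $S^l_U$ that agrees with $S_U$ on $A_l$ and with $S$ elsewhere. Let $\mathcal G_l=\sigma(S,(Z_i')_{i\in A_l})$. For $i\in A_l$ it follows that
\[
\EE[M_if\mid\mathcal G_l]=2\Phi_i+2\,\EE[U_i\,e_l'(S_U^l)\mid\mathcal G_l].
\]
By Bessel's inequality and \eqref{eq:eta},
\[
\EE\Big\|2\Phi-\sum_{l=1}^L\EE[(Mf)\Pi_l\mid\mathcal G_l]\Big\|_2^2\le4\sum_l\EE\|e_l'\|^2\le4\eta .
\]
Each of the $L$ conditional expectations has zero bulk, by Lemma~\ref{lem:bulk}(a,c). Hence $\bulk(\Phi)=O(1/L)$, and \eqref{eq:block} gives $\bulk(\Delta g)=O(1/L)$. Since $L$ is arbitrary, $\bulk(\Delta g)=0$. The function $g$ is stable by Lemma~\ref{lem:smooth}(c), so Lemma~\ref{lem:key} yields $\DD(Tf)=0$.

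We now undo the smoothing. By Lemma~\ref{lem:smooth}, $Tf$ satisfies the same hypotheses as $f$. By induction, $\DD(T^jf)=0$ for all $j\ge1$. For each fixed $q$, the function $f-(\mathrm{Id}-T)^qf$ is a linear combination of $Tf,\dots,T^qf$. Therefore, for every $K$,
\[
\DD(f)\le\limsup\EE\|(\mathrm{Id}-T)^qf\|^2\le(1-2^{-K})^{2q}+\limsup\sum_{|I|>K}\EE\|f_I\|^2 .
\]
Let $q\to\infty$ and then $K\to\infty$, using Lemma~\ref{lem:smooth}(c).
\end{proof}

\section{Proofs for Forgetting}\label{apx:forget}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
We couple $m$ runs of the algorithm by random shifts, a device from numerical integration \cite{CP}. Discard all values of probability zero. For each value $c$ of $J$, let $\HS_c$ be the set of outputs with $J=c$. Split the circle $\RR/\mathbb Z$ into half-open arcs, one for each $h\in\HS_c$, with length $\PP(\hh=h\mid J=c)$ and included left endpoint $x_h$. Let $q_c$ map each arc to its hypothesis. For shifts $\alpha=(\alpha_1,\dots,\alpha_m)$, define
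\[
G_\alpha=\Big\{\frac1m\sum_{j=1}^m\delta_{q_c(x+\alpha_j)}:\ c\text{ a value of }J,\ x\in\RR/\mathbb Z\Big\}.
\]

Every $\alpha$ yields a $\sigma$-field, as follows. Draw $c$ from the law of $J$, and draw $x$ uniformly. For each $j$, draw $S_j$ from the law of $S$ given $\hh=q_c(x+\alpha_j)$. Each $S_j$ has law $\Dist^n$. So we may realize $S$ as a uniformly chosen member of $(S_1,\dots,S_m)$. Then $\cF=\sigma(S_1,\dots,S_m)$ determines $J$ and forgets at most $\log_2m$ bits. Moreover $\PP^{\cF}[\hh]\in G_\alpha$.

It remains to choose $\alpha$. Put $w(h)=\exp\big(n\kl(L_S(h)\|L_\Dist(h))\big)$. For losses in $[0,1]$, the expectation $\EE w(h)$ is at most its value in the Bernoulli case \cite{Mau}. That value is at most $\sum_{k=0}^n\binom nk(\frac kn)^k(1-\frac kn)^{n-k}\le n+1$. Let $\bar w_c=\sum_{h\in\HS_c}\PP(\hh=h\mid J=c)\,w(h)$.

Let $\Xi_\alpha$ be the supremum of $\kl(L_S(P)\|L_\Dist(P))$ over $G_\alpha$. The tuple $(q_c(x+\alpha_j))_j$ is a right-continuous step function of $x$. So each of its values is attained at some $x=x_h-\alpha_j$. By joint convexity of $\kl$,
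\[
e^{nm\Xi_\alpha}\le\sum_c\sum_{h\in\HS_c}\sum_{j=1}^mw(h)\prod_{j'\ne j}w\big(q_c(x_h-\alpha_j+\alpha_{j'})\big).
\]
Take the shifts independent and uniform. For fixed $S$,
\[
\EE_\alpha e^{nm\Xi_\alpha}\le m\sum_c\sum_{h\in\HS_c}w(h)\,\bar w_c^{\,m-1}\le m\Big(\sum_hw(h)\Big)\Big(\sum_c\bar w_c\Big)^{m-1}.
\]
Take logarithms, and apply Jensen's inequality first in $\alpha$ and then in $S$ to each factor. This gives
\[
nm\,\EE_\alpha\EE_S\Xi_\alpha\le\log m+\kappa+(m-1)\kappa_0+m\log(n+1).
\]
Some fixed $\alpha$ does at least as well as the average. Divide by $nm$ and use $\log m\le m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The assumptions imply $K\to\infty$ and $m=O(\log K)$. The surrogate $Q=\PP^\cF[\hh]$ has at most $m$ atoms, and its mean is uniform on $[K]$. Eventually $\PP(Q\in G)\ge1/2$. Then for every $A\subseteq[K]$ there is a $P\in G$ with at most $m$ atoms and $P(A)\le2|A|/K$.

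Let $N=\lceil K^{2/3}\rceil$, and choose $P_1,\dots,P_N$ in turn, taking $A$ to be the union of the earlier supports. Let $A_j$ be the new part of the support of $P_j$. These sets are disjoint, and $P_j(A_j)\ge1-2Nm/K=1-o(1)$.

Consider the event that every $h\in A_j$ has loss one on all $n$ examples. These events are independent over $j$, and each has probability at least $\pi^{nm}\ge K^{-1/2}$. So one of them occurs with probability tending to one. For that $j$ we have $L_S(P_j)\ge1-o(1)$, while $L_\Dist(P_j)=\pi$.
\end{proof}

\section{Proofs for Overparameterized Linear Regression}\label{apx:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
If the covariances are benign and $\|\beta\|^2\lambda_1=O(1)$, then $\EE\|v\|^2\to0$ by \cite[Theorem~5.4]{NDR}. The clipped loss is Lipschitz in the prediction, so the constant surrogate $\beta$ is faithful. Now suppose that \eqref{eq:benign} fails. We show that $\DD(f)>0$.

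\emph{Step 1: a flat part of the spectrum.}
We claim that along a subsequence there are indices $k\le n/2$ with $k=\Omega(n)$ and $\tau_k=O(n\lambda_k)$. If $k^*\ge cn$ along a subsequence, for some $c\in(0,1]$, take $k=\lfloor cn/2\rfloor$ and use $r_k<b_0n$.

Otherwise $k^*=o(n)$, and $R_{k^*}\le Cn$ along a subsequence. Take $k=k^*+\lfloor\epsilon n\rfloor$ with $\epsilon=\min\{1/4,b_0^2/(2C)\}$. Writing $\tau=\tau_{k^*}$ and using $\lambda_{k^*+1}\le\tau/(b_0n)$,
\[
\frac{\tau^2}{Cn}\le\sum_{j>k^*}\lambda_j^2\le\epsilon n\Big(\frac\tau{b_0n}\Big)^2+\lambda_k\tau .
\]
Hence $\tau_k\le\tau\le2Cn\lambda_k$. We work along this subsequence from now on.

\emph{Step 2: the label noise moves $v$ in $k$ directions.}
Work in the eigenbasis of $\Sigma$. Let $W$ consist of the first $k$ columns of the standard Gaussian matrix $X\Sigma^{-1/2}$, and let $\Sigma_1=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Write $XX^\top=W\Sigma_1W^\top+E$. By the standard singular value bounds for Gaussian matrices, with probability tending to one,
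\[
\tfrac14\sqrt n\le\sigma_k(W)\le\sigma_1(W)\le2\sqrt n,
\qquad
\sigma_1(E)\le\big(\sqrt{\tau_k}+2\sqrt{n\lambda_k}\big)^2=O(n\lambda_k).
\]
Condition on such an $X$. The first $k$ coordinates of $v$ equal a fixed vector plus $A\xi$, where $A=\Sigma_1W^\top(XX^\top)^{-1}$. For $u\in\RR^k$, the vector $x=A^\top u$ satisfies $W\Sigma_1(u-W^\top x)=Ex$. Therefore
\[
\|u\|\le\Big(\sigma_1(W)+\frac{\sigma_1(E)}{\lambda_k\sigma_k(W)}\Big)\|x\|=O(\sqrt n)\,\|A^\top u\|.
\]
So these $k$ coordinates are Gaussian with covariance at least $(c_1/n)I_k$, for a constant $c_1>0$. Multiplying the maximal density by the volume of a ball, $v$ lies in any given ball of radius $\delta$ with conditional probability at most $(e\delta^2n/(c_1k))^{k/2}$. Fix $\delta>0$ small enough that this is at most $e^{-n}$.

\emph{Step 3: from coefficients to loss profiles.}
The profile corresponding to $v$ is $\ell_v=\min\{1,(\zeta-\ip vz)^2\}$, where $\zeta\sim N(0,\sigma^2)$ and $z\sim N(0,I_d)$ are independent. The distance $\|\ell_v-\ell_{v'}\|$ is a continuous function of the Gram matrix of $(v,v')$, and this function does not depend on $p$. It is positive when $v\ne v'$, because the two residuals then form a nondegenerate Gaussian pair. By compactness, for every $C_0$ there is a $\delta'>0$ such that $\|v\|,\|v'\|\le C_0$ and $\|v-v'\|\ge\delta$ imply $\|\ell_v-\ell_{v'}\|\ge\delta'$.

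If $\DD(f)=0$, then $e^{o(n)}$ nonrandom balls of radius $\delta'/3$ contain $f(S)$ with probability tending to one. Within $\{\|v\|\le C_0\}$, the preimage of each such ball lies in a ball of radius $\delta$. Step 2 gives $\PP(\|v\|\le C_0)\le e^{o(n)-n}+o(1)\to0$ for every $C_0$. This contradicts the boundedness of $\|v\|$ in probability.
\end{proof}

\end{document}
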